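# Auditing an Untrusted Expert: Tight Regret Trade-offs for Expert-Guided Online Control of Smooth Nonlinear and Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert demonstrations are used in online reinforcement learning (RL) to reduce exploration. However, a learner that does not know whether the expert is good must explore in order to find out. We determine the cost of doing so when the regret over $T$ episodes must remain of order $R$ for experts of every quality. We consider smooth nonlinear stochastic systems on a compact state space with exploratory restarts, and a smooth, non-saturating cloned policy. When the clone is a non-degenerate optimum, the best achievable regret has order $(T/R)\log(T/R)$. This holds for all $R$ between a constant multiple of the minimax regret and $T/\log T$, and the logarithm is necessary. In this range, the state dimension $n$ and smoothness $s$ affect only the constants. In particular, one algorithm is minimax optimal up to a constant and has regret $O(T^{2s/(4s+n)}\log T)$ with such a clone, whereas learning without an expert requires $\Omega(T^{(2s+n)/(4s+n)})$. For Gaussian linear quadratic control with a stabilising clone and $R$ of order $\sqrt T$, we determine the asymptotic trade-off up to universal constants at every plant whose optimal closed-loop matrix is nonzero. On well-conditioned plants with $m$ inputs, an optimal but untrusted expert lowers the regret from order $m\sqrt{nT}$ to order $\sqrt T$.

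## 1 Introduction

Learning a controller online requires exploratory actions, and each of them costs performance. For nonlinear systems, this cost grows rapidly with the state dimension. Behavioural cloning (BC) avoids exploration, but it inherits the errors of the demonstrator and adds its own. Further demonstrations need not reveal these errors, since they do not show what other actions would have achieved.

Manna, Naha and Adib Yaghmaie (2025) combine the two approaches in Expert-Driven Online RL (EDORL), which adds a BC penalty of weight $\alpha$ to the online cost. They prove convergence of exact gradient steps for the Linear Quadratic Regulator (LQR) under a convexity condition. Their experiments on linear and nonlinear systems show faster learning, with a gain that shrinks as the expert deteriorates. They observe that $\alpha$ should reflect the expert's quality, which the learner normally does not know.

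In this paper, we ask how much exploration an expert of unknown quality can save when the learner must also cope with a poor expert. We show that checking an expert is much cheaper than replacing it, and we find the optimal cost of the check. Our contributions are the following.

1. We give a model-free audit that can precede any online learner. It applies to smooth nonlinear systems with exploratory restarts and smooth, non-saturating clones. If the learner has regret at most $R$, where $T^{(2s+n)/(4s+n)}\le R\le T/\log T$, the combined algorithm has regret $O(R)$. If the optimal action is also non-degenerate, its regret is $O(T\Delta+(T/R)\log(T/R))$, where $\Delta$ is the clone's unknown excess cost.
2. We prove a matching lower bound for this class, including the logarithm. It holds for every algorithm, even with unlimited demonstrations.
3. For LQR with a stabilising clone and a nonzero optimal closed-loop matrix, we identify the plant-dependent cost of auditing up to universal constants, as $T\to\infty$ with $R$ of order $\sqrt T$.

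Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 describes the audit, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Offline data can accelerate online RL, both empirically (Ball et al., 2023) and provably under coverage conditions (Wagenmaker and Pacchiano, 2023). Tiapkin et al. (2024) analyse regularisation towards a cloned policy in finite and linear Markov decision processes. Hao et al. (2023) study how the value of demonstrations depends on their quality. Li and Zhang (2026) show that a pre-trained value function need not help in the worst case. Our question concerns two simultaneous guarantees, one for good experts and one for all experts.

**Bandits with hints.** For $K$-armed bandits, Lattimore (2015) shows that the regret against a favoured arm and the worst-case regret have optimal product of order $KT$. The closest work to ours is Cutkosky et al. (2022). For linear bandits on the $d$-dimensional ball, they obtain the product $dT$ up to logarithms, and hence regret $\tilde O(\sqrt T)$ with a good hint at the minimax worst-case rate. We take from them the plan of testing a hint before switching learners, and the use of a random probing direction that is held fixed. Both products grow linearly with the number of unknown parameters. Our nonlinear class is infinite-dimensional, yet its product is only $T\log(T/R)$.

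**Adaptive LQR.** The optimal regret without an expert scales as $m\sqrt{nT}$ (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). These lower bounds use plant perturbations that are invisible in closed loop, an idea going back to Polderman (1986) which we also use. Side information about the plant can permit logarithmic regret (Akbari et al., 2022; Liu, 2026). Li et al. (2022) combine a black-box policy with model-based advice and bound a competitive ratio.

**Testing.** Checking many locations coarsely and a few accurately is Levin's work investment strategy (Goldreich, 2017). Jamieson et al. (2016) study a related search for rare biased coins. Quadratic test statistics and lower bounds by mixtures are classical (Ingster and Suslina, 2003). Here the tests must run on states that the learner does not choose, while a poor expert accumulates regret.

## 3 Preliminaries

### 3.1 Notation

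We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $e_i$ for the coordinate vectors. For a function on $[0,1]^n$, let $\|g\|^2=\int|g(x)|^2dx$. The subscript $k$ denotes a time step and the superscript $t$ an episode.

In the nonlinear results, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constants $C$, and the threshold implicit in "large $T$", depend only on the parameters $(n,m,s,L,\gamma,\lambda)$ introduced below. The algorithm knows these parameters.

### 3.2 Markov Decision Processes

The state space is $\mathcal X=[0,1]^n$ and the action space is $\mathcal U=\{u\in\mathbb R^m:|u|\le1\}$. The transition density $p(x'\mid x,u)$ and the stage cost $c(x,u)\ge0$ are unknown. Each episode starts from a uniformly distributed state and ends after each step with probability $1-\gamma$, where $0<\gamma<1$. The learner observes states, costs and restarts.

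For a policy $\pi$, let $V^\pi(x)$ be the expected cost of an episode started at $x$, and put
$$
Q^\pi(x,u)=c(x,u)+\gamma\int p(x'\mid x,u)V^\pi(x')\,dx',\qquad J(\pi)=\int V^\pi(x)\,dx .
$$
Thus $(1-\gamma)J(\pi)$ is the long-run average cost of the restarted system. A star marks optimal quantities.

### 3.3 Behavioural Cloning

The *clone* $\pi_{\mathrm e}$ is a deterministic policy fitted to the demonstrations by any method. We condition on the demonstrations and write $V^{\mathrm e},Q^{\mathrm e}$ for its value functions. Its gap and action gradient are
$$
\Delta=J(\pi_{\mathrm e})-J^*,\qquad g(x)=\nabla_uQ^{\mathrm e}(x,\pi_{\mathrm e}(x)).
$$
The unknown number $\Delta$ accounts for both the expert's suboptimality and the cloning error.

## 4 Proposed Expert Audit

### 4.1 Problem Setup

The regret over $T$ episodes is
$$
\mathrm{Reg}_T=\mathbb E[\text{total cost}]-TJ^*=\mathbb E\sum_{t,k}\big(Q^*(x_k^t,u_k^t)-V^*(x_k^t)\big).\tag{1}
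$$
Every summand is nonnegative.

**Assumption 1 (Smooth system and clone).** Let $s\ge1$ be an integer and $L\ge1$. The derivatives $\partial_x^a\partial_u^b$ of $c$ and of $p(x'\mid\cdot,\cdot)$, for $0\le|a|\le s$ and $0\le|b|\le s+2$, are continuous and bounded by $L$. The clone satisfies $|\pi_{\mathrm e}|\le1/2$ and has continuous derivatives up to order $s$ bounded by $L$.

For example, this covers control-affine systems $x'=f_0(x)+f_1(x)u+w \pmod 1$ with $f_0,f_1\in C^s$, non-degenerate Gaussian noise and a smooth cost. It imposes no convexity.

**Definition 1 (Non-degenerate optimum).** For $\lambda>0$, a system is *$\lambda$-regular* if $Q^*(x,u)\ge V^*(x)+\lambda|u-\pi^*(x)|^2$ for all $x$ and $u$.

We are given a regret budget $R$ and a *base learner*, which may be any online algorithm. Set $\varepsilon=R/T$ and $\ell=\lceil\log_2T\rceil$.

### 4.2 Auditing the Clone

Each audit episode follows the clone after its first action. Its total cost $Y$ therefore has conditional mean $Q^{\mathrm e}(x_0,u_0)$.

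**Curvature check.** Define
$$
\operatorname{curv}(Q)=\inf_{x,\ u\ne\pi_{\mathrm e}(x)}
\frac{Q(x,u)-Q(x,\pi_{\mathrm e}(x))-\nabla_uQ(x,\pi_{\mathrm e}(x))^\top(u-\pi_{\mathrm e}(x))}{|u-\pi_{\mathrm e}(x)|^2}.
$$
Run $C\ell$ episodes with uniformly random first actions. Fit $\hat Q$ to the costs $Y$ by least squares over the finite set given by Lemma 3. The check fails if $\operatorname{curv}(\hat Q)<\lambda/4$. Its purpose is to verify that a small gradient implies a small gap.

**Spot check at tolerance $a\in(0,1]$.** Draw $X$ uniformly from $\mathcal X$, and choose a cube $I\subseteq\mathcal X$ of side $a^{1/s}$ containing $X$. Let $\omega$ be the reproducing kernel at $X$ of the polynomials of degree less than $s$ in $L^2(I)$, extended by zero. Then $|\omega|\lesssim a^{-n/s}$, and $\int\omega h=h(X)$ for every such polynomial $h$.

A *round* consists of $t_a=\lceil a^{-3-n/s}\rceil$ episodes. If $x_0\in I$, the first action is $\pi_{\mathrm e}(x_0)+\sigma z$, where $\sigma=\sqrt a/2$ and $z$ is uniform on $\{\pm e_1,\dots,\pm e_m\}$. Otherwise it is $\pi_{\mathrm e}(x_0)$. Compute
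$$
\hat g=\frac{m}{\sigma t_a}\sum_{t=1}^{t_a}\omega(x_0^t)\,Y^t z^t .
$$
The round is *flagged* if $|\hat g|>2\vartheta a$, where $\vartheta$ is the constant in Lemma 4.

Rounds are repeated at the same $X$ under the following *majority rule*. The check passes as soon as at most half of its completed rounds are flagged. It fails if this has not happened after $\ell$ rounds.

**Algorithm 1 (Expert audit).**

1. Run the curvature check.
2. For $i=\lfloor1/\varepsilon\rfloor,\dots,2,1$, run a fresh spot check at tolerance $\sqrt{i\varepsilon}$.
3. At the first failed check, *release* the clone and run the base learner afresh. If every check passes, follow the clone. In either case, stop after $T$ episodes in total.

The $i$th spot check detects values of $|g(X)|^2$ above order $i\varepsilon$. The expected number of detections is therefore governed by $\|g\|^2/\varepsilon$, however the error is distributed over the state space. A round of this check adds regret of order $1/(i\varepsilon)$, and these costs sum to order $\varepsilon^{-1}\log(1/\varepsilon)$.

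## 5 Theoretical Analysis

### 5.1 Nonlinear Systems

**Theorem 1 (Regret of the audit).** Let Assumption 1 hold, let $T$ be large, and let
$$
T^{\frac{2s+n}{4s+n}}\le R\le \frac{T}{\log T}.
$$
Suppose that the base learner has regret at most $R$ on the system. Then Algorithm 1 satisfies:

(i) $\mathrm{Reg}_T\lesssim R$;

(ii) if the system is $\lambda$-regular,
$$
\mathrm{Reg}_T\lesssim T\Delta+\frac TR\log\frac TR .
$$

*Proof.* See Appendix B.

**Theorem 2 (Lower bounds).** Let $L$ exceed a constant depending on $(n,m,s)$, let $\lambda\le1/2$, and let $T$ be large. There are a family of $\lambda$-regular systems and an expert $\pi_{\mathrm e}$, satisfying Assumption 1, such that $\pi_{\mathrm e}$ is optimal for one member $\mathcal M_0$ and the following holds.

Consider any algorithm that knows the family and $\pi_{\mathrm e}$, and has unlimited demonstrations. If its regret is at most $R$ on every member, then:

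(i) $R\gtrsim T^{(2s+n)/(4s+n)}$;

(ii) if $R\le T/\log T$, its regret on $\mathcal M_0$ is $\gtrsim(T/R)\log(T/R)$.

*Proof.* See Appendix C.

Let $R_T^*$ be the minimax regret without an expert over all systems in Assumption 1. Consider the algorithms whose regret is at most $R$ for all systems and clones in that assumption. Let $\mathcal P_T(R)$ be the infimum, over these algorithms, of their worst regret on $\lambda$-regular systems with $\Delta=0$.

**Corollary 1 (Optimal trade-off).** For $L$, $\lambda$ and $T$ as in Theorem 2, the range $CR_T^*\le R\le T/\log T$ is nonempty, and on it
$$
\mathcal P_T(R)\asymp\frac TR\log\frac TR .
$$
Moreover, a single algorithm has regret $\lesssim R_T^*$ under Assumption 1, and regret $\lesssim T\Delta+T^{2s/(4s+n)}\log T$ when the system is also $\lambda$-regular.

*Proof.* See Appendix D.

**Remark 1 (Effect of the dimension).** Take $s=1$ and $n=4$. Without an expert, the worst-case regret is at least of order $T^{3/4}$, even on regular systems. An optimal expert reduces it to $O(T^{1/4}\log T)$ on those systems, and the worst-case guarantee changes by only a constant factor. The constants themselves may grow quickly with $n$.

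**Remark 2 (The regularisation weight).** In the terms of EDORL, the audit keeps $\alpha=\infty$ until the data justify setting $\alpha=0$. By Theorem 2, no other schedule for $\alpha$ or for the exploration noise improves the trade-off in Corollary 1 by more than a constant factor.

### 5.2 LQR Problem

We now consider $T$ steps of a single trajectory without restarts:
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\qquad w_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I).
$$
The plant $\theta=(A,B)$ is unknown and stabilisable. The cost $x^\top R_xx+u^\top R_uu$ is known, with $R_x,R_u\succ0$. Here $J$ denotes average cost, the clone is a gain $K_{\mathrm e}$, and $\Delta=J(K_{\mathrm e})-J^*$.

Let $P$ solve the Riccati equation and let $K$ be the optimal gain. Put $S=R_u+B^\top PB$ and $F=A+BK$, and let $\Sigma=F\Sigma F^\top+I$. As in Ziemann and Sandberg (2022), regret includes the terminal cost $x_T^\top Px_T$, so that
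$$
\mathrm{Reg}_T=\mathbb E\sum_{k<T}|S^{1/2}(u_k-Kx_k)|^2 .
$$
Define
$$
\Xi=\Sigma^{1/2}F^\top P^2F\Sigma^{1/2},\qquad D_{\mathrm L}=m^2\operatorname{Tr}\Xi,\qquad D_{\mathrm A}=m\|\Xi\|_F .
$$
The constants $D_{\mathrm L}$ and $D_{\mathrm A}\le D_{\mathrm L}$ govern learning and auditing, respectively.

**Theorem 3 (Trade-off for LQR).** Fix a stabilisable plant $\theta_0$ with $F\ne0$, and evaluate $D_{\mathrm L},D_{\mathrm A}$ at $\theta_0$. Fix $b\ge1$ and put $R=b\sqrt{D_{\mathrm L}T}$.

(i) There is an algorithm that uses only $(T,b,R_x,R_u,K_{\mathrm e})$ and has the following property. For every sequence of plants $\theta_T\to\theta_0$ and stabilising clones with bounded gaps,
$$
\mathrm{Reg}_T\le500\Big(\min\{T\Delta,R\}+\frac{D_{\mathrm A}T}{R}\Big)
$$
for all sufficiently large $T$.

(ii) Give any algorithm the optimal gain of $\theta_0$ as its expert, together with unlimited demonstrations. If $\limsup\mathrm{Reg}_T/R\le1$ along every sequence $\theta_T\to\theta_0$, then its regret at $\theta_0$ is at least $10^{-4}D_{\mathrm A}T/R$ for all sufficiently large $T$.

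*Proof.* See Appendix E.

**Remark 3 (Dimension-free regret).** For $b=1$,
$$
D_{\mathrm A}T/R=\|\Xi\|_F\sqrt{T/\operatorname{Tr}\Xi}\le\sqrt{\|\Xi\|_2T}.
$$
Call a plant well conditioned if the eigenvalues of $\Xi$ are of order one. For such plants, the algorithm has asymptotic regret of order $\sqrt T$ with an optimal expert, and of order at most $m\sqrt{nT}$ with any stabilising one.

## 6 Conclusion

We have determined, up to constants, the exploration cost of using an expert without trusting it. For smooth nonlinear systems with exploratory restarts and a non-degenerate optimum, this cost is $(T/R)\log(T/R)$ over the range in Corollary 1. For LQR with $R$ of order $\sqrt T$, it is asymptotically $m\|\Xi\|_FT/R$. The upper bounds concern our audits and do not analyse the actor–critic updates of EDORL. Saturating or discontinuous experts, nonlinear systems without restarts, and explicit finite-time constants for LQR remain open.

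## Appendix A. Properties of the Checks

Under Assumption 1, $0\le V^\pi\le L/(1-\gamma)$. Hence every $Q^\pi$ has the derivatives listed in that assumption bounded by a constant, and $g$ has bounded derivatives up to order $s$. The episode cost $Y$ is at most $L$ times a geometric variable.

**Lemma 1 (Majority rule).** Suppose rounds are flagged independently with probability $\phi$. Then the check passes with probability at most $2(1-\phi)$. If $\phi\le1/16$, it uses at most two rounds in expectation and fails with probability at most $2^{-\ell}$.

*Proof.* The running fraction of unflagged rounds is a reverse martingale with mean $1-\phi$, so Doob's maximal inequality gives the first claim. If the check has not passed after $j$ rounds, more than $j/2$ of them were flagged. For $\phi\le1/16$, this has probability at most $2^j16^{-j/2}=2^{-j}$. ∎

**Lemma 2 (Gap and gradient).** We have $\|g\|^2\lesssim\Delta$. If $\operatorname{curv}(Q^{\mathrm e})\ge\lambda/8$, then also $\Delta\lesssim\|g\|^2$.

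*Proof.* For a small constant $\eta>0$, the action $u=\pi_{\mathrm e}(x)-\eta g(x)$ lies in $\mathcal U$ and satisfies
$$
V^*(x)\le Q^{\mathrm e}(x,u)\le V^{\mathrm e}(x)-\eta|g(x)|^2/2 .
$$
Integration gives the first claim.

Under the curvature bound, completing the square gives $V^{\mathrm e}(x)-Q^{\mathrm e}(x,u)\le2|g(x)|^2/\lambda$ for all $u$. The performance difference identity (Kakade and Langford, 2002) states that
$$
\Delta=\sum_{k\ge0}\gamma^k\,\mathbb E^{\pi^*}\big[V^{\mathrm e}(x_k)-Q^{\mathrm e}(x_k,u_k)\big],
$$
where the expectation is over the chain without termination. Each $x_k$ has density at most $L$, which proves the second claim. ∎

**Lemma 3 (Curvature check).**

(i) There is a finite set of functions, depending only on the class parameters, for which $|\operatorname{curv}(\hat Q)-\operatorname{curv}(Q^{\mathrm e})|\le\lambda/8$ with probability at least $1-1/T$.

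(ii) There is a constant $\Delta_0>0$ such that $\operatorname{curv}(Q^{\mathrm e})\ge\lambda/2$ whenever the system is $\lambda$-regular and $\Delta\le\Delta_0$.

*Proof.* (i) Let $\|Q\|_*=\sup(|Q|+|\nabla_uQ|+\|\nabla_u^2Q\|_2)$. Taylor's formula gives
$$
|\operatorname{curv}(Q)-\operatorname{curv}(Q')|\le\|Q-Q'\|_*/2 .
$$
By the Arzelà–Ascoli theorem, the action-value functions permitted by Assumption 1 have compact closure in $\|\cdot\|_*$. The inclusion of this closure in $L^2(\mathcal X\times\mathcal U)$, taken with the uniform probability measure, is continuous and injective. Its inverse is therefore uniformly continuous. Thus, for some $\eta>0$, an $L^2$ distance of at most $\eta$ implies a $\|\cdot\|_*$ distance of at most $\lambda/4$.

Take a finite $\eta/2$-net of the closure in $L^2$. By Bernstein's inequality, $C\ell$ episodes estimate $\mathbb E[h^2-2hY]$ within $\eta^2/4$ for every $h$ in the net, with probability at least $1-1/T$. The least-squares fit then has squared $L^2$ error at most $3\eta^2/4$.

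(ii) Since $Q^{\mathrm e}-Q^*=\gamma\int p\,(V^{\mathrm e}-V^*)\,dx'$, we have $\|Q^{\mathrm e}-Q^*\|_*\lesssim\Delta$. The function $Q^*(x,\pi_{\mathrm e}(x))-V^*(x)$ is nonnegative and Lipschitz, and its integral is at most $\Delta$. Its supremum is therefore $\lesssim\Delta^{1/(n+1)}$. By regularity, $d:=\sup|\pi_{\mathrm e}-\pi^*|\lesssim\Delta^{1/(2n+2)}$.

For small $\Delta$, the action $\pi^*(x)$ is interior. Hence $\nabla_uQ^*=0$ and $\nabla_u^2Q^*\succeq2\lambda I$ there. The ratio defining $\operatorname{curv}(Q^*)$ is thus at least $\lambda-C(r+d)$ when $|u-\pi_{\mathrm e}(x)|\le r$. By regularity, it is at least $\lambda-Cd/r^2$ otherwise. Choose first $r$ and then $\Delta_0$ small. ∎

**Lemma 4 (One round).** There is a constant $\vartheta\ge\max\{1,\sup|g|\}$, depending only on the class parameters, such that
$$
\mathbb P\big(|\hat g-g(X)|>\vartheta a\mid X\big)\le1/16 .
$$
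The expected cost of a round exceeds that of following the clone by at most $Ca^{-2}$.

*Proof.* For $x_0\in I$, the vector $\mathbb E[mYz/\sigma\mid x_0]$ consists of central differences of $Q^{\mathrm e}$, so it equals $g(x_0)+O(\sigma^2)$. Taylor expansion at $X$ and $\int|\omega|\lesssim1$ give $\int\omega g=g(X)+O(a)$. The bias is therefore $O(a)$. The variance is $\lesssim(\sigma^2t_a)^{-1}\int\omega^2\lesssim a^2$. Markov's inequality proves the first claim.

Since $z$ is symmetric, a perturbation adds expected cost $O(\sigma^2)=O(a)$. A round contains $t_aa^{n/s}\le2a^{-3}$ perturbed episodes in expectation. ∎

## Appendix B. Proof of Theorem 1

Put $\beta=(3s+n)/(2s)$. The range of $R$ gives $\varepsilon^2T\ge T^{n/(4s+n)}$ and $\varepsilon^\beta T\ge T^{s/(4s+n)}$. Consequently,
$$
\ell\lesssim1/\varepsilon,\qquad \ell^2\lesssim\varepsilon^2T,\qquad \ell\lesssim\varepsilon^\beta T.\tag{2}
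$$

For the analysis, define every check on its own fresh episodes, whether or not it is executed. The checks are then independent. Let $N$ be the number of episodes between the curvature check and the release, with $N=\infty$ if no check fails. Because the terms of (1) are nonnegative, stopping the base learner early cannot increase its regret. Hence
$$
\mathrm{Reg}_T\le C\ell+\Pi+\Delta\,\mathbb E\min\{N,T\}+R\,\mathbb P(\text{release}),\tag{3}
$$
where $\Pi$ is the expected sum of the excess-cost bounds in Lemma 4 over all rounds.

*Step 1 (cost of the perturbations).* Let $\phi_i=\mathbb P(|g(X)|^2>\vartheta^2i\varepsilon)$. By Lemma 2,
$$
\sum_i\phi_i\le\|g\|^2/\varepsilon\lesssim\Delta/\varepsilon.\tag{4}
$$
If $|g(X)|^2\le\vartheta^2i\varepsilon$, each round of check $i$ is flagged with probability at most $1/16$. Lemmas 1 and 4, together with (2) and (4), give
$$
\Pi\lesssim\sum_{i\le1/\varepsilon}\frac{2+\ell\phi_i}{i\varepsilon}
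\lesssim\frac{\log(1/\varepsilon)}{\varepsilon}+\min\Big\{\frac{\ell\Delta}{\varepsilon^2},\frac{\ell^2}{\varepsilon}\Big\}
\lesssim\frac{\log(1/\varepsilon)}{\varepsilon}+\min\{T\Delta,R\}.
$$
In particular, $\ell+\Pi\lesssim R$.

*Step 2 (a good clone is retained).* Suppose the system is $\lambda$-regular. If $\Delta>\Delta_0$, then $R\lesssim T\Delta$. Otherwise Lemmas 1 and 3 give
$$
\mathbb P(\text{release})\le\frac1T+\sum_{i\le1/\varepsilon}\Big(\phi_i+\frac1T\Big)\lesssim\frac\Delta\varepsilon+\frac1R .
$$
In both cases the last term of (3) is $\lesssim T\Delta+1$. The third term is at most $T\Delta$. This proves (ii).

*Step 3 (a poor clone is released quickly).* For (i), it remains to show that $\Delta\,\mathbb E\min\{N,T\}\lesssim R$. If $\operatorname{curv}(Q^{\mathrm e})<\lambda/8$, then $N=0$ with probability at least $1-1/T$, and the claim follows from $\Delta\lesssim1$.

Otherwise, put $y=\|g\|^2/(9\vartheta^2\varepsilon)\le1/\varepsilon$. Lemma 2 gives $\Delta\lesssim\varepsilon y$, which settles the case $y<2$. For $y\ge2$, let $i_0=\lfloor y/2\rfloor$. By Lemmas 1 and 4, check $i$ fails with probability at least
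$$
\tfrac78\,\mathbb P\big(|g(X)|^2>9\vartheta^2i\varepsilon\big).
$$
Since $\sup|g|\le\vartheta$, these probabilities, summed over $i_0\le i\le1/\varepsilon$, are at least $\frac78(y-i_0)\ge7y/16$. All of these checks therefore pass with probability at most $e^{-7y/16}$.

They are executed first, and together they use at most
$$
\sum_{i\ge i_0}2\ell(i\varepsilon)^{-\beta}\lesssim\ell\varepsilon^{-\beta}y^{1-\beta}
$$
episodes. Using $2\le y\le1/\varepsilon$ and (2),
$$
\Delta\,\mathbb E\min\{N,T\}\lesssim\ell\varepsilon^{1-\beta}y^{2-\beta}+Rye^{-7y/16}
\lesssim\ell\max\{\varepsilon^{1-\beta},\varepsilon^{-1}\}+R\lesssim R .\qquad∎
$$

## Appendix C. Proof of Theorem 2

### C.1 The Family of Systems

In this appendix, $x_1$ and $u_1$ denote first coordinates. Let $f:\mathcal X\to\mathbb R$ have continuous derivatives of orders $0,\dots,s$ bounded by a small constant $\eta_0$. Define
$$
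x'=\big(f(x)u_1e_1+w\big)\bmod1,\quad w\sim\mathcal N(0,I_n),\qquad c(x,u)=1-\sin(2\pi x_1)+|u|^2,
$$
and let $\pi_{\mathrm e}\equiv0$. Assumption 1 holds for large enough $L$. The law of the demonstrations does not depend on $f$, so they can be treated as part of the algorithm's randomness.

We have $V^{\mathrm e}(x)=\text{const}-\sin(2\pi x_1)$ and $V^{\mathrm e}-Q^{\mathrm e}\le2\pi\eta_0$. Hence $\sup|V^{\mathrm e}-V^*|\le2\pi\eta_0/(1-\gamma)$. Put $h(v)=\mathbb EV^*((ve_1+w)\bmod1)$, so that $Q^*(x,u)=c(x,u)+\gamma h(f(x)u_1)$. Differentiating the Gaussian density gives
$$
|h''|\lesssim1,\qquad h'(v)=-2\pi e^{-2\pi^2}\cos(2\pi v)+O(\eta_0).
$$
For small $\eta_0$, it follows that $\nabla_u^2Q^*\succeq I$. The first-order condition then gives
$$
Q^*(x,u)-V^*(x)\ge\tfrac12|u-\pi^*(x)|^2,\qquad \pi^*(x)=\kappa_f(x)f(x)e_1,\qquad \kappa_f(x)\asymp1.\tag{5}
$$
Thus every member is $\frac12$-regular.

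Let $\mathcal M_0$ be the member with $f=0$, and let $\mathcal E=\sum|u|^2$, summed over all steps. On $\mathcal M_0$ the expert is optimal, and the regret is $R_0=\mathbb E_0\mathcal E$.

Divide $\mathcal X$ into $M=d^n$ equal cubes. Fix a nonzero smooth bump $0\le\psi\le1$ supported inside $(0,1)^n$, and let $\psi_i$ be its rescaled copy on cube $i$. We use functions $f=\sum_if_i\psi_i$.

At each step, reveal to the algorithm the unwrapped value $y=f(x)u_1+w_1$. This only increases its information. Summing over all steps, define
$$
G_i=\sum\psi_i(x)u_1y,\qquad \tau_i=\sum\psi_i(x)^2u_1^2 .
$$
Then $\sum_i\tau_i\le\mathcal E$, and the likelihood ratio of the entire interaction is
$$
\frac{d\mathbb P_f}{d\mathbb P_0}=\prod_i\exp\big(f_iG_i-f_i^2\tau_i/2\big).\tag{6}
$$

### C.2 Proof of Part (i)

We use Assouad's method. Take $d=\lceil T^{1/(4s+n)}\rceil$, and independent uniform $f_i\in\{\pm a\}$ with $a=\eta_1d^{-s}$ and $\eta_1$ small. We show that $R\gtrsim Ta^2$, and may assume $R\le Ta^2$.

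By (1) and (5), $\mathbb E_f\mathcal E\lesssim R+Ta^2\lesssim Ta^2$. The Kullback–Leibler divergence from $\mathbb P_f$ to the law with $f_i$ reversed is $2a^2\mathbb E_f\tau_i$. Its average over $i$ is $\lesssim Ta^4/M\le\eta_1^4$. For small $\eta_1$, Pinsker's inequality shows that any estimates of the signs of the $f_i$ have average error probability at least $3/8$.

Estimate the sign of $f_i$ by that of $\sum_t\psi_i(x_0^t)\,e_1^\top u_0^t$, and let $N_i=\sum_t\psi_i(x_0^t)^2$. If the estimate is wrong, (5) and the Cauchy–Schwarz inequality give
$$
\sum_{t:\ x_0^t\in\text{cube }i}|u_0^t-\pi^*(x_0^t)|^2\gtrsim a^2N_i .
$$
Since $T/M\to\infty$, Chebyshev's inequality gives $N_i\ge T\|\psi\|^2/(2M)$ with probability at least $7/8$. Summing over $i$ yields $R\gtrsim Ta^2\asymp T^{(2s+n)/(4s+n)}$. ∎

### C.3 Proof of Part (ii)

We construct alternatives with the same typical gap at many levels of sparsity. The next lemma implies that effort spent in one cube is useful at only a bounded number of these levels, even if it is allocated adaptively.

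**Lemma 5.** Let $W$ be a Brownian motion, $\tau$ an integrable stopping time, and $U=\tau+\sup_{r\le\tau}W_r^2$. For $a>0$, put $\Lambda_r=e^{-a^2r/2}\cosh(aW_r)$. If $0<q\le1/2$, then
$$
\mathbb E\big[-\log(1-q+q\Lambda_\tau)\big]\le3q\,\mathbb E\min\{1,a^4U^2\}.
$$

*Proof.* Let $\tau'$ be the first time at which $a^2(r+W_r^2)=1$, and put $Z=\Lambda_{\tau\wedge\tau'}-1$. Optional stopping gives $\mathbb EZ=0$. For $v=a^2(r+W_r^2)\le1$, we have $e^{-v/2}\le\Lambda_r\le e^{v/2}$. Hence $|Z|\le\min\{1,a^2U\}$.

If $\tau<\tau'$, the integrand is at most $-qZ+q^2Z^2$. If $\tau\ge\tau'$, then $a^2U\ge1$, and the integrand is at most $-\log(1-q)\le2q\le-qZ+3q$. In both cases it is at most $-qZ+3q\min\{1,a^4U^2\}$. ∎

If $R_0>R/8$, part (i) already gives $R_0\gtrsim(T/R)\log(T/R)$. Assume therefore that $R_0\le R/8$. The event $\mathcal A=\{\mathcal E\le R\}$ then has $\mathbb P_0(\mathcal A)\ge7/8$.

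*Step 1 (a poor expert must be detected).* Let $\|f\|^2\ge C_1\varepsilon$, where $C_1$ is a large constant. Since $f^4\le f^2$, Chebyshev's inequality gives $\sum_tf(x_0^t)^2\ge C_1R/2$ with probability at least $7/8$. On the intersection of this event with $\mathcal A$, (5) gives
$$
\tfrac12\sum_t|u_0^t-\pi^*(x_0^t)|^2\ge\tfrac14\sum_t|\pi^*(x_0^t)|^2-\tfrac12\mathcal E\ge8R .
$$
The regret is at most $R$, so $\mathbb P_f(\mathcal A)\le1/4$.

*Step 2 (alternatives at many scales).* Take $d=\lfloor\varepsilon^{-1/(4s+2n)}\rfloor$ and $j_*=\lfloor\log_4(M/32)\rfloor$. Since $\varepsilon\le1/\log T$ is small, $j_*\gtrsim\log(1/\varepsilon)$. For $1\le j\le j_*$, put
$$
q_j=4^{-j},\qquad a_j^2=C_2\varepsilon/q_j,\qquad C_2=2C_1/\|\psi\|^2 .
$$
Under prior $j$, the $f_i$ are independent, equal to $\pm a_j$ with probability $q_j/2$ each, and zero otherwise. All resulting functions belong to the family, because $a_j^2d^{2s}\lesssim\varepsilon d^{n+2s}\le\sqrt\varepsilon$.

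As $Mq_j\ge32$, at least $Mq_j/2$ coefficients are nonzero with probability at least $7/8$. In that case $\|f\|^2\ge C_1\varepsilon$. The mixture law $\bar{\mathbb P}_j$ therefore satisfies $\bar{\mathbb P}_j(\mathcal A)\le3/8$. Pinsker's inequality gives
$$
\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P}_j)\ge1/2.\tag{7}
$$

*Step 3 (summing over the scales).* Fix a cube $i$. Under $\mathbb P_0$, its observations can be generated from a Brownian motion $W$ and a clock $r$. At a step with $v=\psi_i(x)u_1\ne0$, return $y=(W_{r+v^2}-W_r)/v$ and advance the clock by $v^2$.

Then $G_i=W_{\tau_i}$, and $\tau_i$ is a stopping time for the filtration of $W$ enlarged by all the other independent randomness. Let $U_i$ be the corresponding variable of Lemma 5. Doob's inequality gives $\mathbb E_0U_i\le5\,\mathbb E_0\tau_i$.

Averaging (6) over prior $j$ and applying Lemma 5 to each factor,
$$
\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P}_j)\le3q_j\sum_i\mathbb E_0\min\{1,a_j^4U_i^2\}.
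$$
The $a_j^2$ form a geometric sequence of ratio four. Hence, for every $U>0$,
$$
\sum_jq_j\min\{1,a_j^4U^2\}=C_2\varepsilon U\sum_j\min\Big\{\frac1{a_j^2U},\,a_j^2U\Big\}\le\tfrac83C_2\varepsilon U .
$$
Summing (7) over $j$ now gives
$$
j_*/2\le40C_2\varepsilon\sum_i\mathbb E_0\tau_i\le40C_2\varepsilon R_0 .
$$
Thus $R_0\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$. ∎

## Appendix D. Proof of Corollary 1

Theorem 2(i) gives $R_T^*\gtrsim T^{(2s+n)/(4s+n)}$.

For an upper bound, partition $\mathcal X\times\mathcal U$ into cells of diameter at most $\delta$ and volume $\gtrsim\delta^{n+m}$. Take uniformly random first actions, follow a policy $\pi$ afterwards, and average the episode costs in each cell. Since $Q^\pi$ is Lipschitz, $C\delta^{-(n+m+2)}\log T$ episodes estimate it uniformly within $C\delta$, with probability at least $1-1/T$.

The greedy policy $\pi'$ for this estimate obeys the approximate policy iteration bound (Bertsekas and Tsitsiklis, 1996)
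$$
\sup(V^{\pi'}-V^*)\le\gamma\sup(V^\pi-V^*)+C\delta .
$$
Commit to the policy obtained after $C\log T$ iterations, with $\delta=T^{-1/(n+m+3)}$. This gives $R_T^*\lesssim T^{1-1/(n+m+3)}\log^2T$, so the stated range is nonempty.

Now use a base learner with worst-case regret at most $2R_T^*$. Applying Theorem 1 with a budget equal to a small constant multiple of $R$ gives the upper bound on $\mathcal P_T(R)$. Theorem 2(ii) gives the lower bound. The last claim follows from Theorem 1 with budget $\max\{2R_T^*,T^{(2s+n)/(4s+n)}\}$. ∎

## Appendix E. Proof of Theorem 3

In this appendix, $O(\cdot)$ and $o(\cdot)$ may depend on $b$ and on the sequence of instances. A stabilising gain $K'$ with stationary covariance $\Sigma_{K'}$ satisfies
$$
J(K')-J^*=\operatorname{Tr}\big(S(K'-K)\Sigma_{K'}(K'-K)^\top\big).\tag{8}
$$

The Riccati solution is smooth near a stabilisable plant. Consider a nearby plant $(A',B')$, and put $\Gamma=B'-B$ and $\Phi=A'+B'K-F$. Differentiating the identities $P=R_x+K^\top R_uK+F^\top PF$ and $R_uK+B^\top PF=0$ in this direction gives
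$$
\dot P=F^\top\dot PF+\Phi^\top PF+F^\top P\Phi,\qquad S\dot K=-\Gamma^\top PF-B^\top\dot PF-B^\top P\Phi .
$$
Hence, as in Simchowitz and Foster (2020), the optimal gain of the nearby plant is
$$
K-S^{-1}\Gamma^\top PF+O(\|\Phi\|_2+\|\Gamma\|_2^2),\tag{9}
$$
locally uniformly in the plant.

### E.1 Proof of Part (i)

*Step 1 (a preliminary model).* Apply $u=K_{\mathrm e}x+z$, with fresh $z\sim\mathcal N(0,I)$, for $\lceil T^{1/3}\rceil$ steps. Let $(A_1,B_1)$ be the least-squares model and $K_1$ its optimal gain. Next apply $u=K_1x$ for $\tau=\lceil T^{2/3}\rceil$ steps, and let $\hat F$ be the least-squares estimate of $A+BK_1$. Bars denote the quantities of the model
$$
(\bar A,\bar B)=(\hat F-B_1K_1,\ B_1).
$$

If a required quantity is ever undefined, or a state or proposed input has norm above $T$, revert permanently to $u=K_{\mathrm e}x$. Bounded gaps imply that the clones are bounded and uniformly exponentially stabilising. The pathwise regret is therefore $O(T^3)$ in $L^2$. Events of probability $O(T^{-10})$ contribute $o(1)$ to its expectation, and we call them *negligible*.

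We use the following consequence of Simchowitz et al. (2018, Theorem 2.4). Suppose that a linear regression has standard Gaussian noise, and that its regressors are conditionally Gaussian with covariance bounded below and second moments polynomial in $T$. Then least squares on $t$ samples, with $C\log T\le t\le T$, has error $O(\sqrt{\log T/t})$ outside a negligible event.

We may thus condition on this step and assume
$$
\|(A_1,B_1)-(A,B)\|_2\le T^{-1/7},\qquad\|\hat F-(A+BK_1)\|_2\le T^{-2/7},
$$
and that its final state has norm at most $\log T$. The step costs $O(T^{1/3}+\tau T^{-2/7})=o(\sqrt T)$. Outside a negligible event, every gain used below is within $o(1)$ of $K$, all states have norm at most $\log^2T$, and the reversion does not occur.

*Step 2 (queries).* Define
$$
\Psi(K')=T^{1/4}\bar\Sigma^{1/2}(K'-K_{\mathrm e})^\top\bar S^{1/2},\qquad H=\Psi(K),\qquad h=\|H\|_F^2 .
$$
To *query* a vector $v\in\mathbb R^m$, apply $u_k=K_1x_k+\varsigma_kT^{1/4}\tau^{-1/2}\bar S^{-1/2}v$ for $\tau$ steps, with independent uniform signs $\varsigma_k$. Return
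$$
y=\Psi(\bar K)v-\bar\Sigma^{1/2}\bar F^\top\bar P\,\tau^{-1/2}\sum_k\varsigma_k(x_{k+1}-\bar Ax_k-\bar Bu_k).
$$
We make boundedly many queries, each with bounded $v$. Each costs $(|v|^2+o(1))\sqrt T$ in expectation.

With $\Gamma=B-\bar B$, the normalised sum in the definition of $y$ equals
$$
T^{1/4}\Gamma\bar S^{-1/2}v+\tau^{-1/2}\sum_k\varsigma_kw_k+(A+BK_1-\hat F)\,\tau^{-1/2}\sum_k\varsigma_kx_k .
$$
By Azuma's inequality, the last term is $O(T^{-1/7})$ outside a negligible event. Apply (9) at the barred model. There $\Phi=(A+BK_1-\hat F)+\Gamma(\bar K-K_1)=O(T^{-2/7})$, and so
$$
y=Hv+\xi+O(T^{-1/28}).\tag{10}
$$
The noises $\xi\sim\mathcal N(0,\bar\Xi)$ are independent across queries.

By (8), committing afterwards to a gain $K'=K+o(1)$ costs at most $(1+o(1))\sqrt T\,\|\Psi(K')-H\|_F^2$.

*Step 3 (learning after a release).* Query $a_0e_1,\dots,a_0e_m$, where $a_0^2=\bar D_{\mathrm L}^{1/2}/m$. Commit to $\Psi^{-1}([y_1,\dots,y_m]/a_0)$. By (10), the regret of this step, divided by $\sqrt T$, is at most
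$$
ma_0^2+m\operatorname{Tr}\bar\Xi/a_0^2+o(1)=2\bar D_{\mathrm L}^{1/2}+o(1).
$$

*Step 4 (the audit).* If $\|K_{\mathrm e}-K_1\|_2>T^{-1/8}$, release the clone immediately. By (8), $\sqrt T\Delta$ is then at least of order $T^{1/4}$, and Step 3 proves the claim. Otherwise $K_{\mathrm e}=K+o(1)$, so $h=(1+o(1))\sqrt T\Delta$.

Put $\rho=b\bar D_{\mathrm L}^{1/2}$ and $a^2=\|\bar\Xi\|_F/\rho$. In each round, draw $z_1,z_2,z_3$ independently and uniformly from the sphere of radius $\sqrt m$. Query each $az_i$ twice, obtaining $y_i$ and $y_i'$. Flag the round if
$$
\hat h=\frac1{3a^2}\sum_{i=1}^3y_i^\top y_i'>40\rho .
$$
Use the majority rule with $\ell=\lceil\log_2(2\rho^2/\bar D_{\mathrm A})\rceil$. Commit to $K_{\mathrm e}$ if the check passes, and perform Step 3 otherwise. A round costs $(6\bar D_{\mathrm A}/\rho+o(1))\sqrt T$.

First omit the remainder in (10). Given the directions, $\hat h$ has mean $\tilde h=\frac13\sum_i|Hz_i|^2$ and variance at most
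$$
\frac{2\|\bar\Xi\|_2\tilde h}{3a^2}+\frac{\|\bar\Xi\|_F^2}{3a^4}\le\frac{2\rho\tilde h+\rho^2}3 .
$$
The remainder changes $\hat h$ by at most $o(1)(1+\sum|Hv+\xi|)$, where the sum runs over the six queries. Adding or subtracting this bound gives statistics that enclose $\hat h$ and are independent across rounds. For large $T$, each has conditional mean-square error at most $\rho\tilde h+\rho^2$ about $\tilde h$. Since the majority rule is monotone in the flags, Lemma 1 can be applied to these statistics.

If $h\le\rho$, their expected absolute values are at most $(1+\sqrt2)\rho$, because $\mathbb E\tilde h=h$. The flag probability is then at most $1/16$. By Lemma 1, the regret divided by $\sqrt T$ is at most
$$
12\bar D_{\mathrm A}/\rho+h+2\rho\,2^{-\ell}+o(1)\le h+13\bar D_{\mathrm A}/\rho+o(1).
$$

Now let $h>\rho$. By Chebyshev's inequality, a round is unflagged with conditional probability at most $80\rho/\tilde h$. We claim that $\mathbb E[1/\tilde h]\le3/h$. For standard Gaussian directions, $\tilde h/h$ is a convex combination of $\chi_3^2/3$ variables, and the claim follows from Jensen's inequality. Averaging over the Gaussian radii and applying Jensen's inequality again gives the spherical case.

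By Lemma 1, the check passes with probability at most $480\rho/h$. Since $\ell\le2\rho^2/\bar D_{\mathrm A}$, the regret divided by $\sqrt T$ is at most $12\rho+480\rho+2\rho+o(1)$. Finally, $\rho\sqrt T/R\to1$ and $\bar D_{\mathrm A}\to D_{\mathrm A}$, which proves (i). ∎

### E.2 Proof of Part (ii)

All unmarked quantities now belong to $\theta_0$. Put
$$
\rho=b\sqrt{D_{\mathrm L}},\qquad \delta=300\rho,\qquad E_*=D_{\mathrm A}/(4\delta).
$$
Since $\rho^2\ge D_{\mathrm A}$, we have $E_*\le\delta/64$.

The matrix $\Omega=PF\Sigma F^\top P$ has the same eigenvalues $\xi_i$ as $\Xi$. Let $Z=\zeta\Omega^{1/2}Z'$, where $Z'\in\mathbb R^{n\times m}$ has independent standard Gaussian entries and $\zeta^2=\delta/(m\|\Xi\|_F^2)$. Consider the plant
$$
(A-\Gamma K,\ B+\Gamma),\qquad\Gamma=T^{-1/4}ZS^{1/2}.
$$
The expert's closed-loop matrix remains $F$, so its demonstrations carry no information about $Z$.

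With $v_k=T^{-1/4}S^{1/2}(u_k-Kx_k)$, each online step reveals
$$
y_k=x_{k+1}-Ax_k-Bu_k=Zv_k+w_k .
$$
Let $\mathcal E=\sum_k|v_k|^2$. The regret at $\theta_0$ is $\sqrt T\,\mathbb E_0\mathcal E$. Suppose that $\mathbb E_0\mathcal E\le E_*/8$ for infinitely many $T$. For these $T$, the event $\mathcal A=\{\mathcal E\le E_*\}$ has $\mathbb P_0(\mathcal A)\ge7/8$.

*Step 1 (the perturbation is not detected).* Stop the experiment just before the accumulated sum of the $|v_k|^2$ would exceed $E_*$. The stopped experiment determines $\mathcal A$. In an eigenbasis of $\Omega$, the rows of $Z$ are independent with covariances $\nu_iI$, where $\nu_i=\zeta^2\xi_i$.

Put $G=\sum_kv_kv_k^\top$ and $r_i=\sum_ky_{k,i}v_k$. The likelihood ratio of the mixture law $\bar{\mathbb P}$ to $\mathbb P_0$ is
$$
\prod_i\det(I+\nu_iG)^{-1/2}\exp\big(\tfrac12\nu_i\,r_i^\top(I+\nu_iG)^{-1}r_i\big).
$$
We have $\operatorname{Tr}G\le E_*$, and the martingale isometry gives $\mathbb E_0|r_i|^2=\mathbb E_0\operatorname{Tr}G$. Hence
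$$
\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\le\frac12\sum_i\nu_i\Big(1-\frac1{1+\nu_iE_*}\Big)\mathbb E_0\operatorname{Tr}G\le\frac{E_*^2}2\sum_i\nu_i^2=\frac1{32}.
$$
By Pinsker's inequality, $\bar{\mathbb P}(\mathcal A)\ge3/4$.

*Step 2 (the undetected perturbation is costly).* The Gaussian quadratic form $h=\operatorname{Tr}(Z^\top\Omega Z)$ has mean $\delta$. Therefore
$$
\mathbb P(h\le\delta/16)\le e^{1/2}\,\mathbb Ee^{-8h/\delta}\le(e/17)^{1/2}<0.42 .
$$
For a large fixed $r$, the event $\mathcal A\cap\{h>\delta/16\}\cap\{\|Z\|_F\le r\}$ thus has probability at least $0.3$.

On this event, the states differ from those of $x_{k+1}=Fx_k+w_k$ by a sequence whose squared norms sum to $O(\sqrt T)$. Hence $T^{-1}\sum_kx_kx_k^\top\to\Sigma$ in probability. By (9), the optimal gain $K_Z$ of the perturbed plant satisfies
$$
T^{-1/2}\sum_k|S^{1/2}(K_Z-K)x_k|^2=h+o_{\mathbb P}(1).
$$
By the triangle inequality, the pathwise regret divided by $\sqrt T$ is at least
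$$
(\sqrt h-\sqrt{E_*})^2-o_{\mathbb P}(1)\ge\delta/64-o_{\mathbb P}(1).
$$
Some plant with $\|Z\|_F\le r$ therefore has regret at least $(0.3\,\delta/64-o(1))\sqrt T\ge(1.4-o(1))R$. These plants converge to $\theta_0$, which contradicts the hypothesis.

For all sufficiently large $T$, the regret at $\theta_0$ must therefore exceed $\sqrt T\,E_*/8=D_{\mathrm A}T/(9600R)$. ∎
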